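# Quadrupolar states of fully connected Blume-Emery-Griffiths neural networks at low temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrupolar states of Blume-Emery-Griffiths networks recall which sites of a ternary pattern are active, but not their signs. Replica theory with one condensed pattern finds them unstable at low temperatures. It is proved here that they are metastable when the signs freeze onto other patterns. Let $a$ be the pattern activity and $\gamma$ the relative strength of the biquadratic term. For $5/8\le a<1$ and $\gamma>(1-a)/a$, at every sufficiently small temperature and loading, there is a state with an extensive barrier that recalls almost all active sites and whose overlap with the pattern vanishes in the thermodynamic limit. For $1/2<a<5/8$ and the same $\gamma$, such a state exists with an overlap that tends to zero with the temperature and the loading. At zero loading the threshold in $\gamma$ is shown to be sharp, and for $a\le1/2$ near-perfect recall of the active sites at zero overlap is excluded at low temperatures for every $\gamma$.

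## 1. Introduction

The Blume-Emery-Griffiths (BEG) network was obtained by optimizing the mutual information between three-state neurons and patterns [1, 2]. Besides the overlap $m$ it has a second order parameter $l$, which compares the active sites of the network with those of the pattern. States with $m=0$ and $l>0$ are called quadrupolar. For black and white pictures on a grey background, they recall the outline of a picture without its contents.

Bollé and Verbeiren [3] derived the replica-symmetric phase diagrams of the fully connected model. With one condensed pattern, they found quadrupolar states to be stable only at high temperatures, where the signs fluctuate freely. On cooling, the outline brings back its contents. This raises a question that the one-pattern theory cannot address. Can the network keep the outline of one picture while other pictures fill it in, so that the original contents never return?

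Mathematical work on the model concerns the storage of the patterns themselves [4, 5] and, recently, its free energy and the parallel recall of several patterns [6]. The closest constructions come from the Hopfield model. For patterns with blank entries, hierarchical states in which each pattern breaks the ties left by the preceding ones were introduced in [7]. Hybrid versions appear in [8], and [9] relates their low-temperature stability to the probability of a vanishing field. For binary patterns, Gayrard [10] constructed a large family of mixtures by successive tie-breaking and proved them to be fixed points for up to order $N/\ln N$ patterns. Energy barriers at extensive loading go back to Newman [11]. We use both tie-breaking and a barrier argument of Newman's type. We have not found quadrupolar states with frozen signs treated in the literature.

Our results are as follows. For $a\ge5/8$ and $\gamma>(1-a)/a$, a quadrupolar state exists at every sufficiently small positive temperature and every sufficiently small loading, and also at zero temperature for small positive loading. Its overlap $m$ vanishes in the thermodynamic limit. For $1/2<a<5/8$ the same holds with $m$ small instead of zero. At zero loading such states are excluded when $\gamma<(1-a)/a$. For the model of [1, 2], where $\gamma=1$, the threshold is therefore $a=1/2$. No replica assumption is made. The calculation in [3] is not contradicted, since our states have several condensed patterns, but its conclusion does not extend beyond that ansatz.

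The main difficulty is that a pattern is stronger than all others on its own active sites. It tends to condense through any neurons whose field is close to zero. We construct mixtures in which such neurons are extremely rare, and prove a bound on the susceptibility that is uniform down to zero temperature.

Section 2 defines the model and section 3 states the results. Section 4 constructs the mixtures. Sections 5 and 6 treat finite and low loading, and section 7 contains concluding remarks. The appendices give an anti-concentration lemma and an explicit example.

## 2. The model

There are $N$ neurons $\sigma_i\in\{-1,0,1\}$ and $p$ patterns, with $p/N\to\alpha$. The entries $\xi_i^\mu$ are independent and equal $\pm1$ with probability $a/2$ each and $0$ with probability $b=1-a$. With $\eta_i^\mu=(\xi_i^\mu)^2-a$, the Hamiltonian is

$$H=-\frac1{2a^2N}\sum_{\mu}\sum_{i\ne j}\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j-\frac{\gamma}{2a^2b^2N}\sum_\mu\sum_{i\ne j}\eta_i^\mu\eta_j^\mu\sigma_i^2\sigma_j^2 .$$

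Here $\gamma>0$ is the parameter of [3, section 4.3]. The overlaps are

$$m_\mu=\frac1{aN}\sum_i\xi_i^\mu\sigma_i,\qquad l_\mu=\frac1{abN}\sum_i\eta_i^\mu\sigma_i^2,$$

and we write $m=m_1$, $l=l_1$. Define

$$\psi_i(s)=\Big(\frac{s\,\xi_i^\mu}{a},\ \frac{\sqrt\gamma\,s^2\eta_i^\mu}{ab}\Big)_{\mu\le p},\qquad z(\sigma)=\frac1N\sum_i\psi_i(\sigma_i)=(m_\mu,\sqrt\gamma\,l_\mu)_{\mu\le p}.$$

Then

$$H=-\frac N2|z(\sigma)|^2+\frac1{2N}\sum_i|\psi_i(\sigma_i)|^2. \tag{1}$$

At temperature $T=1/\beta$, each step of the dynamics resamples a uniformly chosen neuron from its conditional Gibbs law. For a set $\mathcal T$ of configurations, $\mathcal G_{\mathcal T}$ is the Gibbs measure conditioned on $\mathcal T$. The boundary $\partial\mathcal T$ consists of the configurations in $\mathcal T$ from which one can leave $\mathcal T$ by changing one neuron.

At low loading, meaning fixed $p$, the free energy is

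$$f(z)=\tfrac12|z|^2-T\,\mathbb E\ln\sum_{s=-1}^1e^{\beta z\cdot\psi(s)}, \tag{2}$$

where $\psi$ is built from the entries $\xi=(\xi^\mu)$ at one site.

We write $\mathbb E_1$ and $\mathbb E_0$ for expectations given $\xi^1\neq0$ and $\xi^1=0$, and set $\operatorname{sign}0=0$. Constants $c,C>0$ depend only on $a$ and $\gamma$. "With high probability" (w.h.p.) refers to the patterns, as $N\to\infty$ at fixed $T$ and $\alpha$.

## 3. Stability properties

Thermal and quenched noise are measured together by

$$\lambda=\max(T,\sqrt\alpha),\qquad L=\ln(1/\lambda),\qquad \delta=\lambda/L^2 .$$

**Theorem 1.** *Let $1/2<a<1$ and $\gamma>(1-a)/a$. There are $\lambda_0,C>0$ with the following property. Suppose $T>0$, $\alpha\ge0$, $\lambda\le\lambda_0$ and $p\ge CL$. Then there is a set $\mathcal T$, depending only on the patterns and on $\lambda$, such that w.h.p.*

*(i) $|l-1|\le C\delta$ and $|m|\le C\lambda L^2$ throughout $\mathcal T$;*

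*(ii) $\mathcal G_{\mathcal T}(\partial\mathcal T)\le e^{-\beta N\lambda^2/4}$.*

*If moreover $a\ge5/8$, then for every fixed $\varepsilon>0$, w.h.p.*

*(iii) $\mathcal G_{\mathcal T}(|m|\ge\varepsilon)\le e^{-\beta N\varepsilon^2/6}$.*

The condition on $p$ is automatic when $\alpha>0$. Three consequences follow.

*Lifetime.* Start the dynamics from $\mathcal G_{\mathcal T}$. The chain in which exits from $\mathcal T$ are suppressed is stationary, and it agrees with the true chain until $\partial\mathcal T$ is reached. By a union bound, the true chain stays in $\mathcal T$ for a time exponential in $N$, with probability tending to one. For $a\ge5/8$ it also keeps $|m|<\varepsilon$ for an exponentially long time.

*Zero temperature.* Let $0<\sqrt\alpha\le\lambda_0$. The set $\mathcal T$ is the same for all $T\le\sqrt\alpha$. For $A\subset\mathcal T$,

$$\mathcal G_{\mathcal T}(A)\ge3^{-N}\exp[-\beta(\min\nolimits_AH-\min\nolimits_{\mathcal T}H)].$$

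Taking $T$ small shows that, w.h.p., every minimizer of $H$ on $\mathcal T$ is a local minimum surrounded by a barrier of height at least $\alpha N/5$. For $a\ge5/8$ its overlap $m$ tends to zero.

*Low loading.* For fixed $p\ge CL$, the free energy (2) has a local minimum satisfying (i), with $m=0$ when $a\ge5/8$. This is checked in section 6.

The converse statements concern local minima of (2), with any number of condensed patterns.

**Theorem 2.** *Let $0<a<1$ and $\gamma>0$.*

*(i) Along any sequence of local minima of $f$ with $T\to0$ and $l\to1$, where $p$ may vary,*
$$\liminf|m|\ge1-\frac{a\gamma}{1-a}.$$

*(ii) If $a\le1/2$, there is $T_0>0$ such that, for $T<T_0$ and any $p$, no local minimum of $f$ has $m=0$ and $l\ge1-T/5$.*

Part (i) shows that the threshold in $\gamma$ is sharp. The states of Theorem 1 satisfy $l\ge1-T/5$ at low loading and small $T$, so part (ii) shows that (iii) needs a condition on $a$.

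The phase diagrams in [3] are for $\gamma=1$ and $a=1/2$, $2/3$, $0.8$. Theorem 2(ii) applies to the first activity and Theorem 1(iii) to the other two. The constant $\lambda_0$ given by our proof is very small. Appendix B therefore verifies a stable quadrupolar state directly at $a=0.8$, $\gamma=1$, $T=1/3$ and low loading.

## 4. Zero-temperature mixtures

We look for a mixture that fixes the signs on the active sites of $\xi^1$. Its nonzero fields must be much larger than $\lambda$, so that it survives the noise. The fraction of sites with zero field must be much smaller than $\lambda$, so that $\xi^1$ cannot condense there. In the hierarchical state of [7] the smallest nonzero field and this fraction are comparable. The next result separates them.

**Proposition 3.** *Let $5/8\le a<1$ and $\varepsilon_0>0$. For all sufficiently small $\lambda$ there is a vector $y$, with at most $CL$ components, such that*

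$$y=\mathbb E[\xi\operatorname{sign}(y\cdot\xi)],\qquad\|y\|_1\le1+\varepsilon_0,\qquad\mathbb P(y\cdot\xi=0)\le\delta,$$

*and every nonzero value of $|y\cdot\xi|$ is at least $\lambda L^2$.*

### 4.1. Successive tie-breaking

Consider integer linear forms $X_1,\dots,X_J$ of $\xi$, called layers. Let $E_j$ be the event $X_1=\dots=X_{j-1}=0$, and put

$$P_j=\mathbb P(E_j),\quad \tau_j=P_{j+1}/P_j,\quad v_j=\mathbb E[\xi\operatorname{sign}X_j\mid E_j],\quad M_j=\|v_j\|_1 .$$

Our layers will satisfy $v_j\cdot\xi=g_jX_j$ on $E_j$, for constants $g_j\ge1/6$. Define $R_{J+1}=0$ and $R_j=M_j+\tau_jR_{j+1}$. Call layer $j$ *admissible* if $\tau_jR_{j+1}\le0.98\,g_j$.

Suppose all layers are admissible, and set $y=\sum_jP_jv_j$. On $E_j\setminus E_{j+1}$ the terms of index below $j$ contribute nothing to $y\cdot\xi$. Term $j$ contributes $P_jg_jX_j$, and the later terms contribute at most $P_j\tau_jR_{j+1}$ in absolute value. Hence $\operatorname{sign}(y\cdot\xi)=\operatorname{sign}X_j$ there, while $y\cdot\xi=0$ on $E_{J+1}$. It follows that

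$$y=\mathbb E[\xi\operatorname{sign}(y\cdot\xi)],\quad\|y\|_1\le R_1,\quad\mathbb P(y\cdot\xi=0)=P_J\tau_J,\quad\min_{y\cdot\xi\ne0}|y\cdot\xi|\ge \frac{P_J}{300}. \tag{3}$$

It remains to build an admissible sequence whose last layer has a very small $\tau_J$.

### 4.2. Four kinds of layers

Let $\kappa=a^2/(2b^2)\ge25/18$. Condition three entries to have sum zero, and let $D$ be the first minus the second. The values $0,\pm1,\pm2$ of $D$ then have relative weights $1,\kappa,\kappa/2$. Given $D$, the mean of the triple is $\frac D2(1,-1,0)$.

A *block of order $n$* consists of $n$ such triples, conditioned to share the same value $D$. We take $n$ to be a power of two. The weights become

$$1,\qquad w_1=\kappa^n,\qquad w_2=(\kappa/2)^n,$$

with normalization $\Omega=1+2w_1+2w_2$. Since $\kappa>1$, the value $D=0$ is exponentially unlikely in $n$.

We use the following layers. Here $D$ and $D'$ belong to distinct blocks of order $n$.

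| layer | $X$ | $g$ | $M$ | $\tau$ |
|---|---|---|---|---|
| $\mathsf S$ | one new entry | $a$ | $g$ | $b$ |
| $\mathsf Z$ | sum of three new entries | $a(1+b^2)/2$ | $3g$ | $b^3+3a^2b/2$ |
| $\mathsf U_n$ | $D$ | $n(w_1+2w_2)/\Omega$ | $2g$ | $1/\Omega$ |
| $\mathsf G_n$ | $D-D'$ | $\frac n4\mathbb E\lvert D-D'\rvert$ | $4g$ | $(1+2w_1^2+2w_2^2)/\Omega^2$ |

On the event $X=0$, the layer $\mathsf Z$ creates a block of order one, $\mathsf U_n$ sets its block to zero, and $\mathsf G_n$ glues two blocks into one of order $2n$. Distinct blocks remain independent and symmetric.

To verify the table, note that $v=g$ for $\mathsf S$ and $v=g(1,1,1)$ for $\mathsf Z$. For $\mathsf U_n$, the vector $v$ equals $\frac12\mathbb E|D|\,(1,-1,0)$ on each triple. For $\mathsf G_n$, it equals $\pm\frac14\mathbb E|D-D'|\,(1,-1,0)$ on each triple, with opposite signs in the two blocks. In every case $v\cdot\xi=gX$ on the conditioning event. Since $\mathbb E|D-D'|\ge\mathbb E|D|\ge2/3$, we also have $g\ge1/6$.

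With $r=a/b\ge5/3$, the ratios $g/\tau$ satisfy

$$\begin{aligned}
\mathsf S:&\quad r\ge\tfrac53,\\
\mathsf Z:&\quad \frac{r(r^2+2r+2)}{2+3r^2}\ge\tfrac54,\\
\mathsf U_n:&\quad n\kappa^n(1+2^{1-n})\ge\tfrac{25}9n,\\
\mathsf G_n:&\quad n\,\frac{w_1+2w_2+w_1^2+4w_1w_2+2w_2^2}{1+2w_1^2+2w_2^2}\ge\tfrac75 .
\end{aligned}$$

The bound for $\mathsf Z$ is $4r^3-7r^2+8r-10\ge0$, and this polynomial is increasing and positive at $5/3$. For $\mathsf U_n$, check $n=1$, $n=2$ and $n\ge4$ separately. For $\mathsf G_n$, the fraction equals $(2\kappa+3.5\kappa^2)/(1+2.5\kappa^2)$ when $n=1$. It is at least $1$ when $n=2$, and at least $1/2$ always.

### 4.3. Proof of Proposition 3

Write sequences of layers from left to right. The recursion $R\mapsto M+\tau R$ then runs from right to left. We check three sequences.

*The ladder* $\Lambda_n=\mathsf S\,\mathsf U_1^5\,\mathsf U_2^5\,\mathsf U_4^5\cdots\mathsf U_n^5$, where exponents denote repetition on different blocks. The layer $\mathsf U_n$ is admissible for $R\le2.7n$. Its recursion has slope below $1/3$ and fixed point $n(w_1+2w_2)/(w_1+w_2)\le4n/3$. Five repetitions therefore bring any $R\le2.7n$ below $1.35n=2.7(n/2)$. The remaining $\mathsf S$ is admissible and brings $1.35$ below $1.2$. Thus $\Lambda_n$ is admissible for $R\le2.7n$ and returns at most $1.2$.

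*The sequence* $\Lambda_n\mathsf G_n$. For $R\le1.2$, the layer $\mathsf G_n$ is admissible and returns at most $5g$. Since $w_2\le w_1/2$, we have $\mathbb ED^2\le2$ and $\mathbb E|D-D'|\le2$. So $5g\le2.5n$, and the ladder applies.

*The sequence* $\mathsf S\,\mathsf S\,\mathsf Z$. For $R\le1.2$, the layer $\mathsf Z$ is admissible and returns at most $4g=2a(1+b^2)\le2$. The next $\mathsf S$ is admissible because $2b(1+b^2)<0.86$, and it returns at most $1+b\le11/8$. The last $\mathsf S$ is admissible and returns at most $1+b^2<1.2$.

Each of these sequences is admissible on $[0,1.2]$ and maps that interval into itself. They can therefore be concatenated freely, provided the blocks they use have already been created.

A block of order one is created by $\mathsf S\mathsf S\mathsf Z$. To create a block of order $2n$, first create five blocks of each order $1,2,4,\dots,n$ and two more of order $n$, and then apply $\Lambda_n\mathsf G_n$. If $K_k$ entries are used for order $2^k$, then $K_0=5$ and $K_{k+1}\le1+7\sum_{j\le k}K_j$. Hence $\sum_{j\le k}K_j\le5\cdot9^k$.

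Now choose $n$ with $L^{1/5}\le n<2L^{1/5}$. Create five blocks of each order up to $n$, and finish with $\Lambda_n$. This uses at most $26n^4$ entries, so

$$P_J\ge b^{26n^4}\ge e^{-CL^{4/5}},\qquad\tau_J\le\kappa^{-n}.$$

Finally, put $j$ layers $\mathsf S$ in front, where $j$ is the largest integer with $b^jP_J\ge300\lambda L^2$. Then $j\le CL$, and $j\to\infty$ as $\lambda\to0$. By (3), the nonzero values of $|y\cdot\xi|$ are at least $\lambda L^2$, and

$$\|y\|_1\le1+b^j/5,\qquad\mathbb P(y\cdot\xi=0)\le C\lambda L^2\kappa^{-n}\le\delta$$

for small $\lambda$. ∎

## 5. Finite loading

We now prove Theorem 1. The argument includes $\alpha=0$, and $\lambda$ is taken small throughout.

### 5.1. The barrier

For $a\ge5/8$, put $y_1=0$ and take $(y_2,\dots,y_K)$ from Proposition 3, with $1+\varepsilon_0<a\gamma/b$.

For $1/2<a<5/8$, use a hierarchical state in which the first pattern comes last:

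$$y_\mu=ab^{\mu-2}\quad(2\le\mu\le K),\qquad y_1=b^{K-1}.$$

Here $K$ is the largest integer with $(a-b)b^{K-1}\ge\lambda L^2$. Each $y_\mu$ with $\mu\ge2$ exceeds $y_1+\sum_{\nu>\mu}y_\nu$ by $(a-b)b^{\mu-2}$. So when $\xi^1\ne0$, the sign of $y\cdot\xi$ is the first nonzero entry among $\xi^2,\dots,\xi^K,\xi^1$.

In both cases $K\le CL$, $0\le y_1\le C\lambda L^2$, and

$$y_\mu=\mathbb E_1[\xi^\mu\operatorname{sign}(y\cdot\xi)],\qquad\sum_{\mu\ge2}|y_\mu|\le\frac{a\gamma}b-c. \tag{4}$$

Call $i$ a *tie site* if $\xi_i^1\ne0$ and $y\cdot\xi_i=0$. W.h.p. there are at most $\delta N$ of them. At every other site with $\xi_i^1\neq0$ we have $|y\cdot\xi_i|\ge\lambda L^2$. Define

$$\sigma_i^*=|\xi_i^1|\operatorname{sign}(y\cdot\xi_i),\qquad \mathcal T=\{\sigma:e(\sigma)\le\delta\},$$

where $Ne(\sigma)$ is the number of non-tie sites with $\sigma_i\ne\sigma_i^*$.

Every $\sigma\in\mathcal T$ differs from $\sigma^*$ at no more than $2\delta N$ sites, and the same holds for $(\sigma_i^2)$ and $(|\xi_i^1|)$. The law of large numbers and (4) now give (i).

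A $k\times p$ matrix with independent centred entries bounded by one has norm at most $C(\sqrt k+\sqrt p+t)$, with probability at least $1-2e^{-t^2}$ [12, Theorem 4.4.5]. There are at most $e^{C\delta LN}$ sets of $\lfloor2\delta N\rfloor$ sites, and $p\le\delta N$ for large $N$. A union bound shows that w.h.p.

$$\frac1N\Big|\sum_ix_i\xi_i\Big|+\frac1N\Big|\sum_ix_i\eta_i\Big|\le C\delta\sqrt L \tag{5}$$

for all $x\in[-2,2]^N$ with at most $2\delta N$ nonzero entries.

Let $z^\infty$ be the overlap vector with $(m_\mu)=(y_1,\dots,y_K,0,\dots)$ and $(l_\mu)=(1,0,\dots)$. The overlaps $m_\mu(\sigma^*)$ and $l_\mu(\xi^1)$ with $\mu\le K$ converge to these values. For $\mu>K$, independence and Chebyshev's inequality bound the sum of their squares by $C\alpha+o(1)$. Together with (5), this gives w.h.p.

$$|z(\sigma)-z^\infty|\le C\lambda\qquad(\sigma\in\mathcal T). \tag{6}$$

Next, $z^\infty\cdot\psi_i(s)=s\,(y\cdot\xi_i)/a+s^2\theta_i$, where $\theta_i=\gamma/a$ if $\xi_i^1\ne0$ and $\theta_i=-\gamma/b$ otherwise. At each non-tie site this expression is maximized by $s=\sigma_i^*$, with a margin of at least $\lambda L^2$. At the sites with $\xi_i^1=0$ this follows from the second part of (4).

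Take $\sigma\in\mathcal T$ with $e(\sigma)\ge\delta/2$, and let $\sigma'$ be obtained by correcting all its non-tie sites. Put $\zeta=z(\sigma)-z(\sigma')$. Then $-z^\infty\cdot\zeta\ge\frac\delta2\lambda L^2=\lambda^2/2$. By (1), (5) and (6),

$$\frac{H(\sigma)-H(\sigma')}N\ge\frac{\lambda^2}2-C\lambda\delta\sqrt L-C\delta^2L-C\delta\frac pN\ge\frac{\lambda^2}3 .$$

Each $\sigma'$ arises from at most $e^{C\delta LN}$ configurations $\sigma$, and $T\delta L\le\lambda^2/L$. Therefore

$$\mathcal G_{\mathcal T}(e\ge\delta/2)\le e^{-\beta N\lambda^2/4}. \tag{7}$$

Since $\partial\mathcal T\subset\{e\ge\delta/2\}$ for large $N$, this proves (ii).

### 5.2. The susceptibility

Let $a\ge5/8$. Write $\mathbb E'$ for expectation conditional on all the $|\xi_i^\mu|$ and on the patterns $2,\dots,K$. These data determine $\sigma^*$ and $\mathcal T$, and the remaining signs are independent and uniform.

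The Hamiltonian $H_0=H+Nm^2/2$ does not depend on the signs of $\xi^1$. For $x\in\mathbb R^N$ put

$$F(x)=T\ln\sum_{\sigma\in\mathcal T}e^{-\beta H_0(\sigma)+\beta x\cdot\sigma}.$$

We claim that for each fixed real $t$,

$$F(t\xi^1)-F(0)\le CNt^2/L+o(N), \tag{8}$$

where $o(N)/N\to0$ in probability. By symmetry we may take $t>0$.

Fix a site $i$ with $\xi_i^1\ne0$. Let $\varphi_i(x)$ and $v_i(x)$ be the mean and variance of $\sigma_i$ in the measure defining $F$, when the field is $x$ at $i$ and $t\xi_j^1$ at each $j\ne i$. Since $\varphi_i'=\beta v_i$, averaging over the sign of $\xi_i^1$ gives

$$\frac d{dt}\mathbb E'F(t\xi^1)=\sum_{i:\,\xi_i^1\ne0}\frac12\int_{-t}^t\beta\,\mathbb E'v_i(x)\,dx. \tag{9}$$

Put $d_i=\mathbb E'|\varphi_i(t\xi_i^1)-\sigma_i^*|$ at non-tie sites and $d_i=1$ at tie sites. The definition of $\mathcal T$ gives $\sum_id_i\le3\delta N$. Because $\varphi_i$ is increasing and $v_i\le1-\varphi_i^2$, for $|x|\le t$ we have

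$$\mathbb E'|\varphi_i(x)-\sigma_i^*|\le2d_i,\qquad\mathbb E'v_i(x)\le4d_i .$$

If $T\ge\sqrt\alpha$, then $\beta=1/\lambda$, and (9) is at most $12tN/L^2$.

If $T<\sqrt\alpha$, the factor $\beta$ has to be removed. The quenched noise does this through the following lemma, proved in Appendix A.

**Lemma 4.** *Let $s$ be uniform on $\{-1,1\}^n$ and let $u\ne0$. Let $V_\pm$ be smooth convex functions on $\mathbb R^n$ with Lipschitz constant $\rho\le|u|/4$, and put $U_\pm=\pm u\cdot s+V_\pm(s)$. Give the values $\pm1,0$ the weights $e^{\beta U_\pm},1$, and let $\varphi(s)$ and $v(s)$ be the resulting mean and variance. Then*

$$\beta\,\mathbb Ev\le\frac2{|u|^2}\,\mathbb E[(u\cdot s)\varphi]+C\beta^2\|u\|_\infty .$$

Let $s$ be the vector of nonzero entries $\xi_i^\mu$ with $\mu>K$. The only term of $-H_0$ containing $s$ is $\sigma_i\,s\cdot u(\sigma)$, where

$$u_\mu(\sigma)=\frac1{a^2N}\sum_{j\ne i}\xi_j^\mu\sigma_j .$$

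Put $u=u(\sigma^*)$, and let $A_i$ be the event

$$|u|\ge c\lambda,\qquad\|u\|_\infty\le N^{-1/3},\qquad\sup_{\sigma\in\mathcal T}|u(\sigma)-u|\le C\delta\sqrt L .$$

This event does not involve $s$, and its probability tends to one uniformly in $i$. Indeed, $|u|^2$ converges in probability to $\alpha\,\mathbb P(y\cdot\xi\neq0)/a$, the second bound is Hoeffding's inequality, and the third follows from (5).

On $A_i$, sum over the other neurons and normalize the weight of $\sigma_i=0$ to one. The weights of $\sigma_i=\pm1$ then have the form in Lemma 4. The functions $V_\pm$ are logarithms of sums of exponentials of affine functions, so they are convex. Their Lipschitz constant is at most $C\delta\sqrt L\le|u|/4$.

In the lemma we may replace $\varphi$ by $\varphi-\sigma_i^*$. Splitting according to whether $|u\cdot s|\le L|u|$, and using Hoeffding's inequality, we obtain

$$\beta\,\mathbb E_sv_i\le\frac C\lambda\Big(L\,\mathbb E_s|\varphi_i-\sigma_i^*|+e^{-L^2/4}\Big)+C\beta^2N^{-1/3}.$$

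On the complement of $A_i$ we use $\beta v_i\le\beta$. The total contribution of these events is $o(N)$ in probability, by Markov's inequality. Summing over $i$ bounds (9) by

$$\frac{CtN}{\lambda}\big(L\delta+e^{-L^2/4}\big)+t\,o(N)\le\frac{CtN}L+t\,o(N).$$

In both temperature ranges, integration gives (8) for the conditional mean.

It remains to control the fluctuations. The function $F(t\xi^1)$ is convex in each remaining sign separately. Its derivative in the sign of $\xi_i^\mu$ is the thermal average $\langle\sigma_iu_\mu(\sigma)\rangle$ for $\mu>K$, and $t\langle\sigma_i\rangle$ for $\mu=1$. By the matrix norm bound above, the expected squared norm of its gradient is $O(N)$. For separately convex functions of independent signs, the variance is at most a constant times this quantity [13, Theorem 3.17]. So $F(t\xi^1)$ and $F(0)$ differ from their conditional means by $o(N)$ in probability. This proves (8).

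### 5.3. Vanishing of the overlap

Let $x>0$. On the set $x\le m\le5x/4$,

$$-H\le-H_0+\tfrac{25}{32}Nx^2+Nx(m-x)=-H_0+\frac xa\,\xi^1\cdot\sigma-\tfrac7{32}Nx^2 .$$

Also $\sum_{\mathcal T}e^{-\beta H}\ge e^{\beta F(0)}$. By (8), for small $\lambda$ and w.h.p.,

$$\mathcal G_{\mathcal T}(x\le m\le5x/4)\le\exp\Big\{\beta\big[F(x\xi^1/a)-F(0)-\tfrac7{32}Nx^2\big]\Big\}\le e^{-\beta Nx^2/5}.$$

The same argument applies to negative $m$. Finitely many such intervals cover $\varepsilon\le|m|\le1/a$, which proves (iii). ∎

## 6. Low loading

### 6.1. Local minima of the free energy

We first verify the last consequence of Theorem 1. For fixed $p$, describe a configuration by the conditional law $q(s|\xi)$ of a neuron given its pattern entries. Let $z(q)$ be the corresponding overlap vector and $S(q)$ the mean entropy, and put

$$\mathcal F(q)=-\tfrac12|z(q)|^2-TS(q).$$

By Stirling's formula, $\mathcal G_{\mathcal T}$ satisfies a large deviation principle on $\{e\le\delta\}$ with rate $\beta(\mathcal F-\min\mathcal F)$. By (7), a minimizer $q$ has $e<\delta$, so it is an unconstrained local minimum of $\mathcal F$. It satisfies (i), and it has $m=0$ when (iii) holds.

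Now

$$f(z)=\min_{q'}\big\{\tfrac12|z-z(q')|^2+\mathcal F(q')\big\}.$$

The expression in braces is strictly convex in $q'$, and its minimizer $q_z$ is continuous in $z$. For $z=z(q)$ it has a local minimum at $q$, so $q_{z(q)}=q$. Hence $f(z)\ge\mathcal F(q_z)\ge\mathcal F(q)=f(z(q))$ for $z$ near $z(q)$.

### 6.2. Proof of Theorem 2

At a local minimum of $f$, define

$$h=\frac1a\sum_\mu m_\mu\xi^\mu,\quad\theta=\frac\gamma{ab}\sum_\mu l_\mu\eta^\mu,\quad t=\tanh\beta h,\quad W=\frac{2e^{\beta\theta}\cosh\beta h}{1+2e^{\beta\theta}\cosh\beta h}.$$

The fixed-point equations are

$$m_\mu=\frac1a\mathbb E[\xi^\mu Wt],\qquad l_\mu=\frac1{ab}\mathbb E[\eta^\mu W]. \tag{10}$$

In particular $1-l=\mathbb E_1(1-W)+\mathbb E_0W$. Put $\tilde m_\mu=\mathbb E_1[\xi^\mu t]$. Bessel's inequality gives

$$\sum_\mu(m_\mu-\tilde m_\mu)^2\le(1-l)/a. \tag{11}$$

The variance of a neuron is $W-W^2t^2\ge(1-t^2)-(1-W)$. The condition $\partial^2f/\partial m^2\ge0$ says that $\beta$ times its $\mathbb E_1$-mean is at most $a$. Hence

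$$\chi:=\beta\,\mathbb E_1(1-t^2)\le a+\beta(1-l). \tag{12}$$

Thus $\mathbb E_1t^2\to1$ whenever $T\to0$ and $l\to1$.

We also need the following fact. Let $Y=w\cdot\xi$ with $|w|=1$, and let $\Phi$ be nondecreasing. Since $Y$ is symmetric, Chebyshev's association inequality, applied to the two increasing functions $|Y|$ and $\Phi(|Y|)-\Phi(-|Y|)$ of $|Y|$, gives

$$\mathbb E[Y\Phi(Y)]\ge\mathbb E|Y|\;\mathbb E|\Phi(Y)-\Phi(0)|\ge c\,\mathbb E|\Phi(Y)-\Phi(0)|. \tag{13}$$

The last step uses $\mathbb EY^2=a$ and $\mathbb EY^4\le3$.

*Proof of (i).* Fix $\Gamma>a\gamma/b$. By Bessel's inequality, $(l_\mu)\to(1,0,\dots)$ in $\ell^2$, so $\mathbb E_0(\theta+\gamma/b)^2\to0$. Moreover $W\ge1/2$ whenever $|h|+\theta\ge0$. Since $\mathbb E_0W\to0$, it follows that

$$\mathbb P\Big(\Big|\sum_{\mu\ge2}m_\mu\xi^\mu\Big|>\Gamma\Big)\to0. \tag{14}$$

Order $|m_2|\ge|m_3|\ge\dots$, adding zeros if necessary. For each fixed $k$ we eventually have $\sum_{\mu=2}^k|m_\mu|\le\Gamma$. Otherwise the probability in (14) would be at least $\frac12(a/2)^{k-1}$. Let $k\to\infty$ so slowly that this bound still holds and $k(1-l)\to0$.

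The components of the tail $m'=(m_\mu)_{\mu>k}$ are at most $\Gamma/(k-1)$ in absolute value. If $|m'|$ did not tend to zero, the central limit theorem and symmetry would contradict (14). So $|m'|\to0$, and by (11) the corresponding tail $\tilde m'$ also tends to zero.

Let $t_0$ be $t$ with the tail removed from $h$. If $m'\neq0$, apply (13) with $w=m'/|m'|$, conditionally on $\xi^1,\dots,\xi^k$. This gives $c\,\mathbb E_1|t-t_0|\le|\tilde m'|\to0$. Consequently $\bar t=\mathbb E[t\mid\xi^1,\dots,\xi^k]$ satisfies $\mathbb E_1|t-\bar t|\to0$ and $\mathbb E_1\bar t^{\,2}\to1$.

Given $|\xi^1|,\dots,|\xi^k|$, the function $\bar t$ is an odd function of the signs, bounded by one. It is monotone in each sign, in the direction of $\operatorname{sign}m_\mu$. Let $\Delta_\mu\bar t$ be half its change when $\xi^\mu$ is reversed. The Poincaré inequality on the discrete cube and (11) give

$$\mathbb E_1\bar t^{\,2}\le\sum_{\mu\le k}\mathbb E_1(\Delta_\mu\bar t)^2\le\sum_{\mu\le k}\mathbb E_1|\Delta_\mu\bar t|=\sum_{\mu\le k}|\tilde m_\mu|\le|m|+\Gamma+o(1).$$

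Letting $\Gamma\downarrow a\gamma/b$ proves (i).

*Proof of (ii).* Suppose such minima exist along a sequence $T\to0$. Then (12) gives $\chi\le7/10$. For $\mu\ge2$ put $x_\mu=m_\mu/a$ and

$$\chi_\mu(x)=\beta\,\mathbb E\operatorname{sech}^2\beta(h-x_\mu\xi^\mu+x).$$

For $a\le1/2$ the characteristic function $b+a\cos\omega$ of an entry is nonnegative, and so is the Fourier transform of $\operatorname{sech}^2$. Thus $\chi_\mu(x)=\int\cos(\omega x)\,\nu_\mu(d\omega)$ for a positive measure $\nu_\mu$. In particular $0\le\chi_\mu(x)\le\chi_\mu(0)$, and

$$\chi=b\chi_\mu(0)+a\chi_\mu(x_\mu)\ge\tfrac12[\chi_\mu(0)+\chi_\mu(x_\mu)].$$

We have $\tilde m_\mu=a\int_0^{x_\mu}\chi_\mu(x)\,dx$. The elementary inequality $\sin\omega/\omega\le(2+\cos\omega)/3$ therefore gives

$$m_\mu\tilde m_\mu\le m_\mu^2\,\frac{2\chi_\mu(0)+\chi_\mu(x_\mu)}3\le\frac43\chi\,m_\mu^2\le\frac{14}{15}m_\mu^2 .$$

Summing over $\mu$ and using (11), we find that both $(m_\mu)$ and $(\tilde m_\mu)$ tend to zero in $\ell^2$.

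On the other hand $\mathbb Et^2\to1$, so $(m_\mu)\ne0$. Applying (13) in the direction of $(m_\mu)$ gives $|(\tilde m_\mu)|\ge c\,\mathbb E|t|\to c$. This is a contradiction. ∎

## 7. Concluding remarks

Quadrupolar order in the fully connected BEG network is not confined to high temperatures. For $a\ge5/8$ and $\gamma>(1-a)/a$ it is metastable in a whole corner of the temperature-loading plane, with the signs supplied by other patterns. These states are not the high-temperature phase of [3]. Their signs are frozen, which (12) shows to be unavoidable at low loading when $T\to0$ and $l\to1$.

For pattern recognition, the results identify a specific kind of error. When $a>1/2$ and $\gamma>(1-a)/a$, the network can hold the right outline with the wrong contents for an exponentially long time at low noise. When $\gamma<(1-a)/a$, at low loading and low temperature, recall of the outline forces an overlap that stays away from zero.

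We have not determined whether the overlap can vanish exactly at all low temperatures for $1/2<a<5/8$. The value $5/8$ comes from the construction in section 4 and is not claimed to be optimal. The extent of the quadrupolar region at larger loading also remains open.

## Appendix A. Proof of Lemma 4

Regard $\varphi$ as a function of $(U_+,U_-)$. Its second derivatives are $O(\beta^2)$. The quantities $G_\pm=\pm\partial\varphi/\partial U_\pm$ are nonnegative and satisfy $G_++G_-=\beta v$.

Let $s^\mu$ be $s$ with coordinate $\mu$ reversed, and write $\Delta_\mu V=(V(s)-V(s^\mu))/2$. As in the proof of the convex Poincaré inequality [13], convexity gives $(\Delta_\mu V_\pm)_+\le|\partial_\mu V_\pm(s)|$. Hence

$$\sum_\mu(\Delta_\mu V_\pm)_+^2\le\rho^2 .$$

Since $\Delta_\mu V_\pm$ changes sign under $s\mapsto s^\mu$, we get $\mathbb E\sum_\mu(\Delta_\mu V_\pm)^2\le2\rho^2$. With $Q_\mu=(\Delta_\mu U_+)^2+(\Delta_\mu U_-)^2$, it follows that $\mathbb E\sum_\mu Q_\mu\le C|u|^2$.

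Taylor's formula gives

$$s_\mu\Delta_\mu\varphi=\beta v\,u_\mu+s_\mu(G_+\Delta_\mu V_+-G_-\Delta_\mu V_-)+O(\beta^2Q_\mu).$$

Multiply by $u_\mu$, sum, and use $\mathbb E[s_\mu\varphi]=\mathbb E[s_\mu\Delta_\mu\varphi]$. This yields

$$\mathbb E[(u\cdot s)\varphi]\ge|u|^2\beta\,\mathbb Ev-\sum_{\pm,\mu}|u_\mu|\,\mathbb E\big[G_\pm|\Delta_\mu V_\pm|\big]-C\beta^2\|u\|_\infty|u|^2. \tag{A.1}$$

Using the reflection $s\mapsto s^\mu$ once more,

$$\begin{aligned}
\mathbb E\big[G_\pm|\Delta_\mu V_\pm|\big]&=\mathbb E\big[(G_\pm(s)+G_\pm(s^\mu))(\Delta_\mu V_\pm)_+\big]\\
&\le2\,\mathbb E\big[G_\pm(\Delta_\mu V_\pm)_+\big]+C\beta^2\,\mathbb E\big[Q_\mu^{1/2}|\Delta_\mu V_\pm|\big].
\end{aligned}$$

By Cauchy-Schwarz, the sum in (A.1) is at most $2\rho|u|\beta\,\mathbb Ev+C\beta^2\|u\|_\infty|u|^2$. Since $2\rho\le|u|/2$, the lemma follows. ∎

## Appendix B. An explicit quadrupolar state

Take $a=4/5$, $\gamma=1$, $T=1/3$ and any fixed $p\ge2$. Set all overlaps to zero except $l_1$, $l_2$ and $m_2=ax$, and consider the box

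$$0.99\le l_1\le1,\qquad0\le l_2\le0.02,\qquad0.98\le x\le1.01 .$$

Let $W_{jk}$ be the value of $W$ when the first two patterns have absolute values $j$ and $k$. Throughout the box,

$$1-W_{11}\le0.0013,\qquad0.011\le1-W_{10}\le0.017,\qquad W_{01},W_{00}\le10^{-5}.$$

The equations (10) reduce to

$$\begin{aligned}
l_1&=a(W_{11}-W_{01})+b(W_{10}-W_{00}),\\
l_2&=a(W_{11}-W_{10})+b(W_{01}-W_{00}),\\
x&=(W_{11}+W_{01}/4)\tanh3x .
\end{aligned}$$

The right-hand sides lie in $[0.995,1]$, $[0.007,0.014]$ and $[0.993,1.001]$, respectively. Brouwer's theorem therefore gives a solution in the box.

The Hessian of $f$ is $I-\beta\,\mathbb E\operatorname{Cov}\psi(\sigma)$, with the covariance taken in the single-site Gibbs law. By symmetry and independence, it splits into one block for $(l_1,l_2,m_2)$ and a scalar for each other coordinate. At sites of type $11$ the variance of $\sigma$ is at most $0.014$, and at every site the variance of $\sigma^2$ is $W(1-W)$.

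The block of $\beta\,\mathbb E\operatorname{Cov}\psi$ has diagonal entries at most $0.02$, $0.21$ and $0.05$, so its trace is below $0.3$. The scalar for $m_1$ is at most

$$\frac\beta a\,(0.014\,a+b)=0.792 .$$

For $\mu\ge3$, the scalars for $m_\mu$ and $l_\mu$ are at most $0.64$ and $0.07$. All eigenvalues of the Hessian therefore exceed $0.2$. The solution is a strict local minimum with $m=0$ and $l\ge0.995$.
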